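# The Limits of Power Demand Scheduling: Tight Bounds on Load Variance for Arbitrary Task Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid operator that may defer power demands can flatten its load and so reduce a convex operating cost. Koutsopoulos and Tassiulas bounded this cost from below by that of a perfectly flat load, and studied threshold policies for exponential durations as deadlines grow. We determine how close to a flat load one can get when deadlines are finite. Demands are Poisson and have unit power, and their i.i.d. durations have an arbitrary distribution with finite mean.

First, we give an explicit lower bound on the load variance of every schedule, even a preemptive one that knows the future. Next, for demands that all tolerate the same delay, we match the bound up to an absolute constant with a non-preemptive online policy that sees only the consumption and the queue length. As the arrival rate $\lambda$ grows, the optimal variance stays bounded if and only if durations have a finite second moment. For a power-law tail of index $\alpha\in(1,2)$, it is of order $\lambda^{(4-2\alpha)/(3-\alpha)}$. These growth rates extend to independent, positive random delay tolerances of finite mean, provided the duration law dominates a constant density on some interval. Finally, for exponential durations and a common tolerance, every first-come first-served fixed-threshold policy has variance $\Omega(\sqrt\lambda)$, although the optimum is $O(1)$.

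## I. Introduction

Demand load management rests on the fact that many electric tasks can wait. By moving them away from busy periods, the operator avoids expensive supplementary generation. The energy served does not change, so the best conceivable outcome is a constant load. How much of this ideal is attainable depends on how long tasks may wait, and also on how long they run. A surplus of short tasks can be held in a queue until it passes, whereas a surplus of long tasks outlasts any queue that the deadlines permit.

In this paper we quantify this effect in the stochastic model of Koutsopoulos and Tassiulas [1]. We ask for the least load variance at a given arrival rate, delay tolerance and duration distribution. We also ask whether the operator needs forecasts, task durations or the right to interrupt appliances in order to approach it.

### A. State-of-the-art

The work [1] and its journal version [2] use Jensen's inequality to bound the average cost by the cost of the mean load. They introduce the Controlled Release (CR) policy, which activates queued demands while consumption is below a fixed threshold. The analysis in [1] concerns exponential durations and the limit of long deadlines, and gives no rate of convergence.

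Ferragut and Paganini [3] compute the load variance of particular deferral rules. Nakahira, Ferragut and Wierman [4] find the minimum variance among distributed policies with adaptable power, which is linear in the arrival rate. They also bound centralized policies through a tradeoff with the variance of the remaining demand. Their job sizes are bounded. Chen et al. [5] analyze the load variance of model predictive control over a finite horizon.

Related tradeoffs are known for a single server of variable speed. They include the power-delay law of Berry and Gallager [6], drift control of a Brownian buffer [7], and the least energy of a path confined near a Brownian motion [8]. The idea of steering a queue toward the middle of its range appears in [6]. Norros's capacity formula for fractional Brownian traffic [9] suggests the exponent that we obtain for power-law durations. In these models the server speed can be changed at will, while in ours an activated task runs for an unknown time and cannot be stopped.

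Our system is therefore a many-server queue. We use Reed's renewal equation for such queues [10]. We also follow Li and Goldberg [11] in bounding a queue by a supremum with negative drift and then applying maximal inequalities. Their bounds concern a fixed number of servers and depend on a service-time moment of order greater than two. To our knowledge, no earlier work gives matching bounds on the optimal load variance that are uniform over duration distributions, or treats this scheduling problem when durations have infinite variance.

### B. Our contribution

For Poisson demands of unit power, we prove the following.

- We derive a *lower bound for all off-line schedules* in terms of the solution of one scalar equation (Theorem 1).
- We introduce the *Graded Release* policy. When tasks share a common delay tolerance, it matches the bound up to an absolute constant, for every arrival rate and every duration law of finite mean (Theorem 2). Foresight and preemption together are thus worth only a constant factor.
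- We extend the match to *random delay tolerances*, including exponential ones. Here we need a density condition on durations, and the constants depend on the two laws (Theorem 3).
- We show that a *fixed threshold loses a factor of at least order $\sqrt\lambda$* for exponential durations, a common tolerance and first-come first-served release (Theorem 4).

Section II gives the model, Section III treats off-line schedules, and Section IV treats online policies and the resulting scaling laws. Section V concludes.

## II. The Model

Tasks are generated at the points $a_n$ of a Poisson process of rate $\lambda$, and the system starts empty. An active task consumes one unit of power. The durations $s_n$ are i.i.d. copies of a random variable $S>0$ with mean $m<\infty$.

Task $n$ has a delay tolerance, or *slack*, $D_n$, and must be completed by $a_n+D_n+s_n$. Slacks are i.i.d. with mean $D\in(0,\infty)$. Generation times, durations and slacks are mutually independent. We speak of a *common slack* if $D_n=D$ for all $n$.

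An *off-line* schedule knows all these quantities in advance and may interrupt tasks. An *online* policy activates task $n$ at a time $\tau_n\in[a_n,a_n+D_n]$ and lets it run to completion. It learns a duration only when the task ends, and it is notified when a slack expires. We write $P(t)$ for the number of active tasks and $Q(t)$ for the number waiting to start.

### A. Cost Model

Let $\rho=\lambda m$, which is the long-run mean load of every schedule. We study the load variance

$$\Delta=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,(P(u)-\rho)^2\,du ,$$

and denote its infima over the two classes by $\Delta_{\rm off}\le\Delta_{\rm on}$. If the cost function satisfies $0<c_1\le C''\le c_2$, Taylor's theorem shows that the average cost exceeds the bound $C(\rho)$ of [1] by an amount between $c_1\Delta/2$ and $c_2\Delta/2$.

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if also $y\lesssim x$. Any dependence of the constant on other quantities will be stated. The $L^r$ norm is $\|\cdot\|_r$.

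### B. The Critical Time Scale

Let $c$ be an integer nearest to $\rho$, and let $\delta=|\rho-c|$. For $L>0$ define

$$\psi(L)=\lambda\,\mathbb E\big[S\min(1,S/L)\big]\le\rho .$$

The function $\psi(L)$ is nonincreasing and $L\psi(L)$ is nondecreasing. Define $V>0$, together with $h$ and $T$, by

$$V=\psi(T),\qquad T=\frac{\rho D}{h},\qquad h=\max(1,\sqrt V). \tag{1}$$

There is exactly one solution, because $v^{-1}\psi\big(\rho D/\max(1,\sqrt v)\big)$ decreases continuously and strictly from $\infty$ to $0$.

To interpret (1), note that deferral stores about $\rho D$ units of energy. This offsets a load deviation of size $h$ for a time $T$. Slower fluctuations cannot be removed, and $\psi(T)$ measures their variance.

Finally, choose $t_0$ with $\mathbb E\min(S,t_0)=m/2$. Then $t_0\ge m/2$ and $\mathbb E[S;S>t_0]\ge m/2$, so

$$\rho\min(1,t_0/L)\le2\psi(L)\qquad\text{for all }L>0. \tag{2}$$

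## III. The Off-line Problem: A Universal Lower Bound

We begin with an estimate that covers both Gaussian and heavy-tailed fluctuations.

**Lemma 1.** *Let $X$ be the centered sum of a bounded integrable function $f\ge0$ over a Poisson process of intensity $\mu$. If $r=\int\min(f^2,f)\,d\mu\ge2$, then $\mathbb E|X|\ge\frac12\sqrt{r/2}$.*

*Proof.* Split $X=X_1+X_2$ according to whether $f\le1$ or $f>1$. The parts are independent and centered, so $\mathbb E|X|\ge\mathbb E|X_i|$. We use Hölder's inequality in the form $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$.

If $v=\int_{f\le1}f^2d\mu\ge r/2$, then $\mathbb EX_1^4\le3v^2+v\le4v^2$, and $\mathbb E|X_1|\ge\sqrt v/2$.

Otherwise, put $v=\int_{f>1}f\,d\mu\ge r/2$. The number $N$ of points with $f>1$ is Poisson with some mean $u\le v$. Conditioning on $N$ gives

$$\mathbb E|X_2|\ge\frac vu\,\mathbb E|N-u|\ge\frac v{\sqrt{3u+1}}\ge\frac{\sqrt v}2 .\qquad\blacksquare$$

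**Theorem 1.** *For any slack distribution with mean $D$, every off-line schedule satisfies*

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E|P(u)-\rho|\,du\ \ge\ \frac V{108\,h}. \tag{3}$$

*Moreover, $\Delta_{\rm off}\gtrsim\delta+V$.*

*Proof.* Let $P^0$ be the load when every task starts upon generation, and let $B(t)=\int_0^t(P^0-P)$. By time $t$, task $n$ has received at least $\min(s_n,(t-a_n-D_n)^+)$ and at most $\min(s_n,(t-a_n)^+)$ units of energy. Hence

$$0\le B(t)\le\sum_n\big|[a_n,a_n+s_n]\cap[t-D_n,t]\big|,\qquad \mathbb EB(t)\le\rho D. \tag{4}$$

In particular, the long-run mean of $P$ is $\rho$.

Put $L=108\,Th^2/V\ge T$ and $w(a,s)=|[a,a+s]\cap[0,L]|$. As a function of $a$, this is a trapezoid of height $b=\min(s,L)$, with

$$\int w^2da=b^2\big(\max(s,L)-b/3\big)\ge\tfrac23\,bsL .$$

For $f=w/T$ we have $\min(f^2,f)\ge f^2\min(1,T/b)$. Therefore

$$\lambda\,\mathbb E\!\int\min(f^2,f)\,da\ \ge\ \frac{2L}{3T}\,\psi(T)=72h^2 .$$

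As $t\to\infty$, the integral $\int_t^{t+L}(P^0-\rho)$ differs from its stationary counterpart by a term whose $L^1$ norm vanishes. By Lemma 1, that counterpart has mean absolute value at least $3hT=3\rho D$. Subtracting $B(t+L)-B(t)$ and using (4), we get

$$\liminf_{t\to\infty}\int_t^{t+L}\mathbb E|P(u)-\rho|\,du\ge\rho D .$$

Since $\rho D/L=V/(108h)$, this proves (3).

If $V\ge1$, Cauchy–Schwarz gives $\Delta\ge V/108^2$. For any $V$, integrality gives $(P-\lfloor\rho\rfloor)(P-\lfloor\rho\rfloor-1)\ge0$, and averaging yields $\Delta\ge\delta(1-\delta)\ge\delta/2$. Integrality also gives $|P-\rho|\le2(P-\rho)^2+\delta$. Thus, if $V<1$, (3) implies $V/108\le2\Delta+\delta\le4\Delta$. $\blacksquare$

The proof of (3) remains valid if the operator may also vary the power of each task within $[0,1]$.

## IV. The Online Problem

### A. Default Policy: No Scheduling

If every task starts upon generation, the stationary load is Poisson and $\Delta=\rho$. This is already of the optimal order in two cases. If $\rho<1/2$, then $\rho=\delta$. If $\lambda D<16$, then $T<16m\le32t_0$, and (2) gives $\rho\le64V$.

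### B. An Order-Optimal Policy: Graded Release

In the two cases above, the *Graded Release* (GR) policy is the default policy. Assume now that $\rho\ge1/2$ and $\lambda D\ge16$. Set

$$k=\lfloor\lambda D/8\rfloor,\qquad K=2k,\qquad q_j=\big\lceil k(1-2^{-1-j/4})\big\rceil\quad(j\ge0),$$

$$g_0=0,\qquad g_j=2^{j-1}\lceil h\rceil\quad(j\ge1).$$

The *anchors* are the points $(c+g_j,\,k+q_j)$ for all $j\ge0$, and the points $(c-g_j,\,k-q_j)$ for those $j$ with $g_j\le c$. Any two anchors are comparable in the coordinatewise order. GR has two rules:

- While some anchor $(p,q)$ has $P<p$ and $Q>q$, activate the oldest queued task. We call this a *release*.
- Activate any queued task whose slack expires. We call this a *forced* activation.

Thus the consumption threshold equals $c$ when the queue is near $k$, and it moves away from $c$ ever more steeply as the queue approaches $0$ or $K$.

**Theorem 2.** *Suppose that tasks have a common slack $D$. For every $\lambda$, every $D$ and every duration law of finite mean,*

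$$\delta+V\ \lesssim\ \Delta_{\rm off}\ \le\ \Delta_{\rm on}\ \le\ \Delta({\rm GR})\ \lesssim\ \delta+V .$$

To prove this, we pass to steady state. Extend the input to all real times. The number of tasks present is bounded by that in an $M/G/\infty$ system with holding times $D_n+s_n$. That system has Poisson occupancy and is empty at arbitrarily remote times in both directions. Running GR from those times defines a stationary process $(P,Q)$ with all moments finite. The process started empty eventually coincides with it, so $\Delta({\rm GR})=\operatorname{Var}P$.

States are recorded after all decisions at a given instant. The release rule ensures that $Q\le K$ and that, for every anchor $(p,q)$,

$$Q(t)>q\ \Longrightarrow\ P(t)\ge p. \tag{5}$$

Call a state *regular* if, for every anchor, $P>p$ implies $Q\ge q$. A release triggered by the anchor $(p',q')$ leaves $P\le p'$ and $Q\ge q'$. Since anchors are comparable, the resulting state is regular. Arrivals and completions preserve regularity, so only forced activations can destroy it.

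We measure their effect by an *error process*. This is any nonnegative integer-valued process $E(t)$, jointly stationary with the system, such that for every anchor

$$P(t)>p+E(t)\ \Longrightarrow\ Q(t)\ge q-E(t). \tag{6}$$

**Proposition 1.** *Run GR with a parameter $D$ for which $\rho\ge1/2$ and $\lambda D\ge16$, and let $V$ solve (1) for this parameter. The slacks may have any law of finite mean. If there is an error process with $\|E\|_8^8\le AV$, then $\mathbb E(P-c)^2\lesssim\delta+V$, with a constant depending only on $A$.*

*Proof of Theorem 2.* By Theorem 1 and Section IV-A, it suffices to construct an error process with an absolute constant $A$. Call $t$ *good* if each of the four intervals of length $D/2$ that partition $(t-2D,t]$ contains more than $K$ arrivals.

If $t$ is good, no activation in $(t-D,t]$ is forced, since a forced task would have more than $K$ younger tasks queued behind it. Some activation does occur in that interval, since more than $K$ tasks arrive. The state at $t$ is therefore regular.

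Set $E(t)=0$ at good times and $E(t)=K$ otherwise. Then (6) holds. As $K\le\lambda D/4$, the Chernoff bound gives

$$\|E\|_8^8\le4(\lambda D)^8e^{-\lambda D/16}\lesssim1/(\lambda D).$$

On the other hand, (2) gives $V\ge\psi(\rho D)\ge1/(8\lambda D)$. $\blacksquare$

### C. Analysis of Graded Release

This subsection proves Proposition 1. Constants may depend on $A$. Put $\Lambda=\max(1,\|P\|_4/\rho)<\infty$. We carry this factor along and later show that $\Lambda\lesssim1$.

#### 1) A renewal equation

Let $\bar G(y)=\Pr(S>y)$ for $y\ge0$, and $\bar G(y)=0$ for $y<0$. For a process $X$, write $\mathcal GX(t)=\int X(t-y)\Pr(S\in dy)$. Define

$$Z(t)=\sum_n\bar G(t-a_n)+\sum_n\Big[\mathbf 1\{\tau_n\le t<\tau_n+s_n\}-\bar G(t-\tau_n)\Big].$$

The contribution of task $n$ to $\mathcal GQ(t)$ is $\bar G(t-\tau_n)-\bar G(t-a_n)+\mathbf 1\{a_n\le t<\tau_n\}$. Summing over $n$ gives the stationary form of Reed's equation [10, Sec. 2]:

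$$P+Q=Z+\mathcal GQ. \tag{7}$$

For a function $f(u,s)\ge0$, put

$$\bar f(u)=\mathbb Ef(u,S),\qquad\Sigma f=\sum_nf(\tau_n,s_n),\qquad\bar\Sigma f=\sum_n\bar f(\tau_n).$$

Reveal all generation times and slacks first, and then reveal durations in order of activation. Each activation time is determined before the corresponding duration is revealed, and that duration is a fresh copy of $S$. Hence $\bar\Sigma f$ is the sum of the conditional means of the terms of $\Sigma f$. Activations have rate $\lambda$, so both sums have mean $\lambda\int\bar f$.

The convexity inequality for conditional means and the Burkholder–Rosenthal inequality [12] give

$$\|\bar\Sigma f\|_4\lesssim\|\Sigma f\|_4, \tag{8}$$

$$\mathbb E|\Sigma f-\bar\Sigma f|^{2r}\lesssim\mathbb E(\bar\Sigma f^2)^r+\mathbb E\,\Sigma f^2\qquad(0\le f\le1,\ r\in\{2,4\}). \tag{9}$$

For integrable $\bar f$, these extend from finite time intervals to the whole line by passing to the limit. We also use Wiener's maximal inequality [13]: a stationary sequence $\zeta_i\ge0$ satisfies

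$$\Big\|\sup_{n\ge1}\frac1n\sum_{i<n}\zeta_i\Big\|_8\lesssim\|\zeta_0\|_8. \tag{10}$$

#### 2) Moments of the noise

For $L>0$ define

$$\Gamma_L(t)=\sum_{n\text{ active at }t}\min(1,s_n/L)\ +\ \min(1,t_0/L)\,P(t).$$

**Lemma 2.** *We have $\mathbb E\Gamma_L\le3\psi(L)$ and $\mathbb E\Gamma_L^4\lesssim\Lambda^4\big(\psi(L)^4+\psi(L)\big)$.*

*Proof.* The first term has mean $\psi(L)$. By (2), the second has mean at most $2\psi(L)$ and $L^4$ norm at most $2\Lambda\psi(L)$. If $L\le t_0$, the second term dominates the first and we are done. Assume $L>t_0$.

Let $N_I$ count the activations in an interval $I$ of length $t_0$. For $f=\mathbf 1\{u\in I\}\min(s,t_0)$, we have $\bar\Sigma f=mN_I/2$, while $\Sigma f$ is at most the integral of $P$ over an interval of length $2t_0$. Thus (8) gives $\|N_I\|_4\lesssim\Lambda\lambda t_0$.

The first term of $\Gamma_L(t)$ is $\Sigma f$ for $f=\mathbf 1\{u\le t<u+s\}\min(1,s/L)$. For $u\le t$ we have $\bar f(u)=\gamma(t-u)$, where $\gamma(y)=\mathbb E[\min(1,S/L);S>y]$. This function is nonincreasing, with $\gamma(0)\le m/L$ and $\lambda\int_0^\infty\gamma=\psi(L)$. Cutting the past into intervals of length $t_0$ and using (2),

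$$\|\bar\Sigma f\|_4\lesssim\Lambda\lambda t_0\sum_{i\ge0}\gamma(it_0)\le\Lambda\big(\rho t_0/L+\psi(L)\big)\le3\Lambda\psi(L).$$

Now apply (9) with $r=2$, using $f^2\le f$ and $\psi^2\le\psi^4+\psi$. $\blacksquare$

Iterating (7) samples the past along a random walk. Accordingly, let $0=\sigma_0<\sigma_1<\cdots$ have i.i.d. steps distributed as $S$, independent of the system. Put

$$R_n=\sum_{i<n}\big(Z(-\sigma_i)-\rho\big),\qquad\omega(x)=\psi(xm)^{1/2}+\psi(xm)^{1/8}.$$

The terms of $R_n$ form a stationary sequence.

**Lemma 3.** *For every real $x\ge1$,*

$$\Big\|\sup_{n\ge1}\frac{|R_n|}{n+x}\Big\|_8\lesssim\sqrt\Lambda\,\omega(x).$$

*Proof.* Let $J_i(y)=\#\{i'\ge i:\sigma_{i'}-\sigma_i\le y\}$. Wald's identity for the steps truncated at $t_0$ gives $\mathbb EJ_0(t_0)\le4t_0/m$. The tail $\Pr(J_0(t_0)>i)=\Pr(\sigma_i\le t_0)$ is submultiplicative in $i$, and is at most $1/2$ at $i=\lceil2\mathbb EJ_0(t_0)\rceil$. Hence $\|J_0(t_0)\|_4\lesssim t_0/m$. Covering $[0,y]$ by intervals of length $t_0$ gives

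$$\|J_i(y)\|_4\lesssim(y+t_0)/m. \tag{11}$$

Fix $n$, condition on the walk, and take $f(u,s)=\frac1n\#\{i<n:u\le-\sigma_i<u+s\}$. Then

$$\frac{R_n}n=\Big(\sum_l\bar f(a_l)-\rho\Big)+\big(\Sigma f-\bar\Sigma f\big).$$

The first bracket is a centered Poisson sum with terms in $[0,1]$ and variance $v\le\mathbb E[\Sigma f^2\mid\sigma]$. Its cumulants are at most $v$, so its eighth moment is $\lesssim v^4+v$. Applying (9) and (8) to the second bracket and averaging over the walk, we obtain

$$\mathbb E|R_n/n|^8\lesssim\mathbb E(\Sigma f^2)^4+\mathbb E\,\Sigma f^2 .$$

If task $l$ is active at both $-\sigma_i$ and $-\sigma_{i'}$, with $i\le i'$, then $\sigma_{i'}-\sigma_i\le s_l$. Counting such pairs gives

$$\Sigma f^2\le\frac2n\sum_{i<n}\ \sum_{l\text{ active at }-\sigma_i}\min\big(1,J_i(s_l)/n\big).$$

The function $J_i$ is independent of the system and of $\sigma_i$. Condition on these and apply Minkowski's inequality and (11). This shows that $\|\Sigma f^2\|_r\lesssim\|\Gamma_{nm}\|_r$ for $r=1,4$. Lemma 2 then yields

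$$\|R_n\|_8\lesssim\sqrt\Lambda\,n\,\omega(n).$$

Next choose $b=2^e\in[x,2x)$ with $e$ an integer. Each $R_n$ with $n\le b$ is a sum over dyadic blocks, at most one of each length. Since $\omega(2^l)\le2^{(e-l)/2}\omega(b)$ for $l\le e$,

$$\Big\|\max_{n\le b}|R_n|\Big\|_8\lesssim\sqrt\Lambda\sum_{l=0}^e2^{(e-l)/8}\,2^l\,2^{(e-l)/2}\,\omega(b)\lesssim\sqrt\Lambda\,b\,\omega(x).$$

Finally, let $\zeta_i=\max_{n\le b}|R_{ib+n}-R_{ib}|$. Then $|R_n|\le\sum_{i<\lceil n/b\rceil}\zeta_i$ and $\lceil n/b\rceil\le2(n+x)/b$. Inequality (10) completes the proof. $\blacksquare$

#### 3) From noise to consumption

**Lemma 4.** *Let $X,Y,\eta$ be integrable stationary processes of the system, with $0\le X\le\min(K,Y^+)$ and $Y\le\eta+\mathcal GX$. For $x,\varepsilon>0$, let $\mathcal B$ be the event that $\sum_{i<n}\eta(-\sigma_i)>x-\varepsilon n$ for some $n\ge1$. Then*

$$\Pr\big(Y(0)\ge2x\big)\le\max(1,K/x)\Pr(\mathcal B).$$

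*Proof.* Freeze the path of the system, and let $\pi$ be the conditional probability of $\mathcal B$. Write $\eta_i$ and $X_i$ for the values at $-\sigma_i$. If $\eta_0>x$, then $\pi=1$.

Otherwise, put $M_n=\sum_{i<n}\eta_i+X_n$ for $n\ge1$. Let $\nu$ be the first $n\ge1$ at which $X_n=0$ or $\sum_{i\le n}\eta_i>x$. Before time $\nu$ we have $X_n>0$, and so $X_n\le\eta_n+\mathcal GX(-\sigma_n)$. Hence $M_{n\wedge\nu}$ is a submartingale for the walk. It is bounded above by $x+K$, and its initial mean is at least $Y(0)$.

Outside $\mathcal B$, either $\nu<\infty$ and $X_\nu=0$, so that $M_\nu\le x$, or $\nu=\infty$ and $M_n\to-\infty$. Fatou's lemma gives $Y(0)\le x+K\pi$.

In both cases, $Y(0)\ge2x$ implies $\pi\ge\min(1,x/K)$. The claim follows from Markov's inequality. $\blacksquare$

*Proof of Proposition 1.* Write $U=|P-c|$.

**Step 1: a tail bound.** For $j\ge1$ put

$$x_j=\tfrac12(g_j+q_{j+1}-q_j+1),\qquad n_j=2x_j/g_j\ge1 .$$

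The definition of the anchors and the inequality $km\ge\rho D/16$ give

$$x_j\gtrsim2^{-j/4}K,\qquad n_jm\gtrsim2^{-5j/4}T. \tag{12}$$

For the anchor $(p,q)=(c+g_j,k+q_j)$, take

$$X=(Q-q)^+,\qquad Y=P+Q-p-q,\qquad\eta=Z-p .$$

The hypotheses of Lemma 4 follow from (5) and (7). If $P>c+g_{j+1}+E$, then (6) gives $Q\ge k+q_{j+1}-E$, and so $Y\ge2x_j$.

The event $P<c-g_{j+1}$ is empty unless $g_{j+1}<c$. In that case, for the anchor $(p,q)=(c-g_j,k-q_j)$, take

$$X=(q-Q-E)^+,\qquad Y=p+q-P-Q,\qquad\eta=p-Z+\mathcal GE .$$

The hypotheses now follow from (6) and (7). If $P<c-g_{j+1}$, then (5) gives $Q\le k-q_{j+1}$, and again $Y\ge2x_j$.

Let $E^*=\sup_n\frac1n\sum_{i<n}\mathcal GE(-\sigma_i)$. By (10), $\|E^*\|_8^8\lesssim V$. Since $|c-\rho|\le g_j/2$, in both cases

$$\sum_{i<n}\eta(-\sigma_i)\le|R_n|+nE^*-ng_j/2 .$$

With $x=x_j$ and $\varepsilon=g_j/4$, the event $\mathcal B$ therefore implies

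$$\sup_n\frac{|R_n|}{n+n_j}+E^*>\frac{g_j}4 .$$

Lemmas 3 and 4, with (12), now give

$$\Pr(U-E>g_{j+1})\lesssim2^{j/4}g_j^{-8}\big(\Lambda^4\omega(n_j)^8+V\big). \tag{13}$$

**Step 2: removing $\Lambda$.** Since $\psi\le\rho$ and $\rho\ge1/2$, the last factor in (13) is $\lesssim(\Lambda\rho)^4$. Also $2^{j/4}\le2g_j$. Hence $\Pr(U-E>y)\lesssim(\Lambda\rho)^4y^{-7}$ for all $y\ge g_2$, and integration gives

$$\|(U-E)^+\|_4\lesssim h+(\Lambda\rho)^{4/7}.$$

Each of $c$, $h$ and $\|E\|_4$ is $\lesssim\rho$. Thus $\Lambda\rho\lesssim\rho+(\Lambda\rho)^{4/7}$. As $\Lambda$ is finite, it follows that $\Lambda\lesssim1$.

**Step 3: summing the tail.** By (12), $\psi(n_jm)\lesssim2^{5j/4}V$. Therefore $\omega(n_j)^8\lesssim2^{5j}(V^4+V)\lesssim2^{5j}Vh^6$, and (13) becomes

$$\Pr(U-E>g_{j+1})\lesssim2^{-11j/4}\,V/h^2 .$$

Multiplying by $g_{j+2}^2\lesssim4^jh^2$ and summing gives $\mathbb E[(U-E)^2;\,U-E>g_2]\lesssim V$. Also $\|E\|_2^2\le\|E\|_8^8\lesssim V$, since $E$ is integer-valued. From

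$$U^2\le2g_2U+2(U-E)^2\,\mathbf 1\{U-E>g_2\}+2E^2$$

we conclude that

$$\mathbb EU^2\lesssim h\,\mathbb EU+V. \tag{14}$$

If $V\ge1/4$, then $h\le2\sqrt V$, and (14) with Cauchy–Schwarz gives $\mathbb EU^2\lesssim V$.

**Step 4: the case $V<1/4$.** Here $h=1$ and $T=\rho D$, and it remains to bound $\mathbb EU$. Truncate durations by setting $s'_n=\min(s_n,T)$, $m'=\mathbb Es'_n$ and $\rho'=\lambda m'$. Then $\rho-\rho'\le V\le\rho/2$, so $m'\ge m/2$ and $m'k\ge T/32$.

Let $P'(t)$ count the tasks with $\tau_n\le t<\tau_n+s'_n$, and let $H(t)$ be the sum of $\tau_n+s'_n-t$ over these tasks. Consider

$$W=m'(Q-k)+H .$$

This process decreases at rate $P'$. It jumps by $m'$ at each Poisson arrival, and by the conditionally centered amount $s'_n-m'$ at each activation. The stationary drift of $W^2$ is zero, which reads

$$\lambda\big(2m'\,\mathbb EW+m'^2\big)+\lambda\operatorname{Var}(s'_n)=2\,\mathbb E[WP'] .$$

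Hence $\mathbb E[W(P'-\rho')]=\frac\lambda2\mathbb E(s'_n)^2\le TV/2$. Next,

$$m'(Q-k)(P-c)=W(P'-\rho')+H(\rho'-P')+m'(Q-k)(P-P'+\rho'-c). \tag{15}$$

The last term has mean at most $m'k(2V+\delta)$, because $|Q-k|\le k$ and $\mathbb E(P-P')=\rho-\rho'\le V$.

For the middle term, note that $H\le T\Gamma_T$ and $P-P'\le\Gamma_T$, so $\rho'-P'\le1+U+\Gamma_T$. Lemma 2 gives $\mathbb E\Gamma_T^2\le\mathbb E\Gamma_T+\mathbb E\Gamma_T^4\lesssim V$. The mean of the middle term is thus $\lesssim T(V+\sqrt V\|U\|_2)$.

For the left side, suppose first that $E=0$. Then (5) and (6) for the anchors $(c,k\pm q_0)$ give $(Q-k)(P-c)\ge kU/2$. If $E\ge1$, the product is at least $-kU$, and $\mathbb E[U;E\ge1]\lesssim\sqrt V\|U\|_2$. Taking expectations in (15) and dividing by $m'k$, we find

$$\mathbb EU\lesssim\delta+V+\sqrt V\,\|U\|_2 .$$

Substituting in (14) and solving the quadratic inequality gives $\mathbb EU^2\lesssim\delta+V$. $\blacksquare$

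### D. Random Slacks

In the Markov chains of [1], a postponed task is forced after an exponential time. Forced activations are then frequent, but completions can absorb them.

**Theorem 3.** *Fix a slack law on $(0,\infty)$ with finite mean $D$. Fix a duration law of finite mean that dominates a positive multiple of Lebesgue measure on some interval. Then $\Delta_{\rm off}\asymp\Delta_{\rm on}\asymp V$ for all $\lambda\ge1$, with constants depending only on the two laws. The upper bound is attained by GR with a fixed parameter $D'$ in place of $D$.*

*Proof.* Theorem 1 gives the lower bound. Suppose that the law of $S$ dominates $\beta\,dy$ on $[u_0,u_0+3\ell]$, so that $\beta\ell\le1/3$. Choose $D'\in(0,\min(D,\ell)]$ such that

$$\theta=\Pr(D_n<D')\le\beta\ell/4 .$$

Call a task *urgent* if $D_n<D'$.

Let $V'$ solve (1) for $D'$. For $v=(D/D')^2V$, the monotonicity properties of $\psi$ give $\psi\big(\rho D'/\max(1,\sqrt v)\big)\le v$, so $V'\le v$. Also, for $\lambda\ge1$,

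$$V'\ge\psi(\rho D')=\mathbb E\big[S\min(\lambda,S/(mD'))\big]\gtrsim1 .$$

By Section IV-A and Proposition 1, it therefore suffices to find an error process with $\|E\|_8\lesssim1$.

Put $I=(t-u_0-3\ell,\,t-u_0-\ell]$. Call $t$ *good* if $I$ contains at least $\lambda\ell+K$ arrivals, and each of the four intervals of length $D'/2$ that partition $(t-2D',t]$ contains more than $K$ non-urgent arrivals. Since $K\le\lambda D'/4$, this fails with probability exponentially small in $\lambda$. When it fails, set $E(t)=K$.

Let $t$ be good. As in the proof of Theorem 2, no non-urgent task is forced in $(t-D',t]$, and some release occurs in that interval. Let $F(y)$ count the urgent tasks with $a_n+D_n\in[t-y,t]$. Let $N_1(y)$ count completions in $(t-y,t]$, and let $N_2(y)$ count non-urgent arrivals there. Set

$$E(t)=\max_{r=1,2}\ \sup_{0\le y\le D'}\big(F(y)-N_r(y)\big)\ \ge0 .$$

The state was regular after the last release. Since then, $P$ has risen by at most $E(t)$ and $Q$ has fallen by at most $E(t)$. Hence (6) holds.

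Fix an integer $0\le i\le\lambda D'$. The variable $F((i+1)/\lambda)$ is Poisson with mean $\theta(i+1)$. Condition on generation times and slacks for which $t$ is good. At least $\lambda\ell$ tasks are activated in $I$. Each completes in $(t-i/\lambda,t]$ with probability at least $\beta i/\lambda$, given the durations revealed before it. Thus the conditional mean of $e^{-N_1(i/\lambda)}$ is at most $\exp(-(1-e^{-1})\beta\ell i)$.

The same bound holds for the mean of $e^{-N_2(i/\lambda)}$, and $N_2$ is independent of $F$. Dividing the range of $y$ into steps of length $1/\lambda$, we obtain

$$\mathbb E\big[e^{E(t)};\,t\text{ good}\big]\le2\sum_{i\ge0}\exp\Big((e-1)\theta(i+1)-(1-e^{-1})\beta\ell i\Big)\lesssim1 ,$$

because $(e-1)/4<1-e^{-1}$. Therefore $\|E\|_8\lesssim1$. $\blacksquare$

### E. Scaling Laws

**Corollary 1.** *Fix the duration and slack laws as in Theorem 2 or Theorem 3, and let $\lambda\to\infty$. Then $\Delta_{\rm off}$ and $\Delta_{\rm on}$ are bounded if and only if $\mathbb ES^2<\infty$. If $\Pr(S>x)\asymp x^{-\alpha}$ for large $x$, both are of order*

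$$\lambda^{(4-2\alpha)/(3-\alpha)}\quad(1<\alpha<2),\qquad\log^2\lambda\quad(\alpha=2),\qquad1\quad(\alpha>2).$$

*If instead $\lambda$ and the duration law are fixed and a common slack $D$ tends to infinity, both are of order*

$$\delta+\frac{\mathbb E[S\min(S,\rho D)]}{mD}.$$

*Proof.* Equation (1) can be rewritten as

$$\min(V,\sqrt V)=\frac{\mathbb E[S\min(S,T)]}{mD}.$$

In both limits $T\ge\rho D/\max(1,\sqrt\rho)\to\infty$. In the first, the right side tends to $\mathbb ES^2/(mD)$, which may be infinite. Its numerator is of order $T^{2-\alpha}$ for $1<\alpha<2$ and of order $\log T$ for $\alpha=2$. Substituting $T\asymp\lambda/\sqrt V$ gives the rates. In the second limit $V=\psi(T)\to0$, so eventually $h=1$ and $T=\rho D$. $\blacksquare$

For the costs of Section II-A, the bound $C(\rho)$ is thus approached with growing common slack exactly when $\rho$ is an integer. The asymptotic optimality statement in [1] should be read with this restriction. At integer $\rho$, the gap is of order $1/D$ if $\mathbb ES^2<\infty$, and of order $D^{1-\alpha}$ for a power-law tail with $1<\alpha<2$.

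### F. The Cost of a Fixed Threshold

The CR policy of [1] releases a queued task whenever consumption is below a constant threshold.

**Theorem 4.** *Let durations be exponential and let tasks have a common slack. For every threshold, CR with oldest-first release has*

$$\Delta({\rm CR})\ge\frac{\sqrt\rho\;V}{216\,h}.$$

*For fixed $m$ and $D$, it follows that $\Delta({\rm CR})=\Omega(\sqrt\lambda)$, whereas $\Delta({\rm GR})=O(1)$.*

*Proof.* We may take the threshold to be an integer $b\ge0$. The steady state is constructed as in Section IV-B. Let $\pi_i=\Pr(P=i)$.

While $P<b$, the queue is empty and $P$ moves as an $M/M/\infty$ chain. An excursion above $b$ begins with the forced activation of some task $n$. Tasks start in order of generation, so the activations and completions up to then do not depend on later tasks. The generation times after $a_n$ therefore form a fresh Poisson process. Until $P$ returns to $b$, activations occur exactly at those times shifted by $D$. Thus $P$ again moves as an $M/M/\infty$ chain. Balancing level crossings gives

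$$(i+1)\pi_{i+1}=\rho\,\pi_i\qquad\text{for }i\notin\{b-1,b\}.$$

Let $\varphi(i)=(i-b-1)^+-(b-i)^+$, which vanishes at $b$ and $b+1$. The balance equations give the Stein–Chen identity $\mathbb E[P\varphi(P)]=\rho\,\mathbb E\varphi(P+1)$. Hence $\operatorname{Cov}(P,\varphi(P))=\rho\Pr(P\ne b)$. Since $i-\varphi(i)$ is nondecreasing, we get $\Delta\ge\rho\Pr(P\ne b)$.

The variables $(P-\rho)^+$ and $(\rho-P)^+$ have equal means, and one of them vanishes on $\{P=b\}$. By Cauchy–Schwarz,

$$\mathbb E|P-\rho|\le2\sqrt{\Delta\Pr(P\ne b)}\le2\Delta/\sqrt\rho .$$

Combining this with (3) proves the bound. The last statement follows because $V\asymp1$ by the proof of Corollary 1. $\blacksquare$

## V. Discussion

For Poisson demands of unit power with a common slack, the least load variance is $\delta+V$ up to absolute constants. The term $\delta$ comes from the indivisibility of tasks, and $V$ from fluctuations that last too long for the deadlines to absorb. A threshold that varies with the queue length attains this order and can improve on every fixed threshold by an unbounded factor. Knowledge of the future and preemption can then improve the variance by only a constant factor.

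Several questions remain. We have not computed the constant in the upper bound, and the proof would give a large one. For random slacks, our constants depend on the two laws, and we do not know whether the density condition in Theorem 3 is needed. Unequal power requirements and slacks that are correlated with durations are not covered. The latter case is of particular interest, since granting more slack to long tasks may change the exponents in Corollary 1.
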